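# $(L_r,L_r,1)$-DECOMPOSITIONS OUTSIDE THE DICTIONARY, SHARED POLES, AND PLANE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sparse factorization $C=M\Xi$ turns a tensor $[\![A,B,C]\!]$ into a sum of multilinear rank-$(L_r,L_r,1)$ terms. Govindarajan, Epperly, and De Lathauwer gave conditions under which such a decomposition is unique among decompositions of the same kind. We ask what happens when all decompositions may compete. We show that, for a generic mixing matrix $M$, uniqueness in the classical rank-profile sense fails once enough sources share poles, even though their conditions hold. We prove classical uniqueness with shared poles for Vandermonde mixing matrices, and for generic ones with quadratically many sources, provided the sources also have enough private poles. For three slices and any $M$, we determine asymptotically all rank profiles of a generic tensor of rank $N$. They are governed by the plane curves through the columns of $M$. In particular, a generic $N\times N\times3$ tensor of rank $N$ is a sum of $R\ge10$ terms of multilinear rank at most $(L,L,1)$ with $L\sim N/(R-\sqrt R)$, and this is optimal.

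**Key words.** tensor decompositions, blind source separation, sparse component analysis, Waldschmidt constant

**AMS subject classifications.** 15A69, 15A23, 14C20

## 1. Introduction

An $(L_r,L_r,1)$-decomposition of $\mathcal T\in\mathbb C^{I\times J\times K}$ is an expression

$$\mathcal T=\sum_{r=1}^R H_r\otimes \boldsymbol m_r,\qquad \operatorname{rank}H_r=L_r,\quad 0\ne\boldsymbol m_r\in\mathbb C^K. \tag{1.1}$$

We call $(L_1,\dots,L_R)$ its *rank profile*, $\sum_rL_r$ its *total rank*, and $M=[\boldsymbol m_1\cdots\boldsymbol m_R]$ its *mixing matrix*. In the classical theory [6, 7, 8], (1.1) is unique if it is the only decomposition whose ranks are bounded by the $L_r$.

Govindarajan, Epperly, and De Lathauwer [9] study the decompositions

$$\mathcal T=[\![A,B,C]\!],\qquad C=M\Xi,\qquad H_r=A\operatorname{diag}(\Xi(r,:))B^\top, \tag{1.2}$$

where $A$ and $B$ have full column rank $N$. We call these *dictionary decompositions*. They arise in the separation of sums of exponentials, where $r$ indexes sources and $n=1,\dots,N$ indexes poles. Their main result [9, Theorem 2.18] allows each pole to be shared by $m$ sources when $M$ has Kruskal rank at least $2m$. Under non-degeneracy and richness assumptions, it gives uniqueness within a class of dictionary decompositions of arbitrary rank profile. They also propose to compute (1.1) by a canonical polyadic decomposition (CPD) followed by a sparse factorization of $C$.

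All competitors in that theory are themselves of the form (1.2), while an algorithm that fits (1.1) is under no such restriction. This raises a question. *Does a tensor of the form (1.2) have other decompositions whose ranks are as small as, or smaller than, those offered by sparse factorization? If so, what determines the ranks that can be reached?*

**1.1. Contributions.** Such decompositions exist, and they come from polynomial interpolation at the columns of $M$. Our main results are the following.

1. For every $K\ge4$ there are sparsity patterns whose generic instance is unique in the sense of [9], and locally unique, but not unique in the classical sense (Theorem 2.4 and Example 2.5). For $K=4$ it suffices that ten disjoint pairs of sources each share one pole.
2. Classical uniqueness holds for Vandermonde $M$ with any $R$ and $K\ge 2m$ (Theorem 2.8). It also holds for generic $M$ with $m=2$ and $R\le\binom{K+1}2-2$ (Theorem 2.9). If $M$ is not known in advance, we require enough unshared poles.
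3. For $K=3$ and every $M$ of rank three, we determine the asymptotic set of rank profiles of $[\![A,B,C]\!]$ for generic $C$ (Theorem 3.2). The least total rank per pole is $\hat\alpha/(\hat\alpha-1)$, where $\hat\alpha$ is the Waldschmidt constant of the columns of $M$. Sparse factorization gives $3$. The existence half of the theorem holds for every $K$.

**1.2. Related work.** The most general criteria for classical uniqueness that we know are those of Domanov and De Lathauwer [8]. To our knowledge, the existing criteria for $R>K$ all require any two of the $H_r$ to have independent column spaces or independent row spaces. One shared pole violates both. Shared poles are covered in [7] when $M$ has full column rank.

Several of our tools are borrowed. Lemma 2.3 is an evaluation–interpolation scheme of the kind used for fast multiplication [5]. It is efficient because multiplication by linear forms barely enlarges a space of polynomials of high degree. This is also the mechanism of interference alignment [4, 15]. Savings from computing many instances of a linear function jointly are studied in coding theory as well; see [17].

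Our lower bounds use flattenings [14]. For uniqueness of CPDs derived from their rank additivity, see [13]. The particular flattenings come from realization theory [11], Clifford algebras [1], and determinantal representations of curves [2, 12]. Theorem 3.2 was suggested by the duality between divisors and movable curves [3], although its proof does not use that duality. Corollaries 3.5 and 3.6, and no other results, rely on the recent proof of Nagata's conjecture [16, 18].

**1.3. Outline.** Section 2 treats uniqueness, and section 3 treats the set of rank profiles. Section 4 returns to blind source separation, and section 5 concludes. Supporting results are in the appendix.

**Notation.** We write $[\![A,B,C]\!]=\sum_n\boldsymbol a_n\boldsymbol b_n^\top\otimes\boldsymbol c_n$ and $\mathcal D(C)=[\![I_N,I_N,C]\!]=\sum_nE_{nn}\otimes\boldsymbol c_n$. Between matrices, $\otimes$ is the Kronecker product. The space $S_d$ of forms of degree $d$ on $\mathbb C^K$ has dimension

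$$h(d)=\binom{d+K-1}{K-1},\qquad\text{so that}\qquad \frac{h(d+1)}{h(d)}=1+\frac{K-1}{d+1}. \tag{1.3}$$

The order of vanishing of a form $F$ at $\boldsymbol p\neq0$ is $\operatorname{mult}_{\boldsymbol p}F$. *Generic* means outside a proper algebraic subset, and *very general* means outside countably many such subsets.

## 2. Uniqueness of dictionary decompositions

**2.1. Uniqueness definitions.** In (1.2) we assume that $\Xi$ has no zero row or column. Then $L_r$ is the number of nonzero entries in row $r$. Let $\mathcal I_n=\{r:\xi_{rn}\ne0\}$. Pole $n$ is *private* if $\#\mathcal I_n=1$ and *shared* otherwise. The amount of sharing is measured by

$$\Delta=\sum_rL_r-N=\sum_n(\#\mathcal I_n-1).$$

A *competitor* is any decomposition $\mathcal T=\sum_{r=1}^R\hat H_r\otimes\hat{\boldsymbol m}_r$. We write $\hat L_r=\operatorname{rank}\hat H_r$ and, as in [8], allow $\hat H_r=0$.

**Definition 2.1.** *The decomposition (1.2) is*

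- rank-profile unique *if every competitor with $\hat L_r\le L_r$ for all $r$ has the same terms up to order;*
- total-rank unique *if this holds for every competitor with $\sum\hat L_r\le\sum L_r$;*
- total-rank unique given $M$ *if this holds for every competitor with $\sum\hat L_r\le\sum L_r$ and $\hat M=M$.*

The first notion is the classical one. The second implies it and also covers incomparable rank profiles. By Proposition A.1 we may take $A=B=I_N$ in all proofs.

**2.2. Decompositions from interpolation.** A small example shows that sparse factorization can be wasteful.

**Example 2.2.** Let $M=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}$ and $C=\begin{bmatrix}1&1\\-1&2\end{bmatrix}$. Every solution of $C=M\Xi$ has at least four nonzero entries. However, $\mathcal D(C)=\sum_rH_r\otimes\boldsymbol m_r$ with the three rank-one matrices

$$H_1=\tfrac13\begin{bmatrix}4&-2\\2&-1\end{bmatrix},\quad H_2=\tfrac13\begin{bmatrix}-2&-2\\2&2\end{bmatrix},\quad H_3=\tfrac13\begin{bmatrix}-1&2\\-2&4\end{bmatrix}.$$

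These matrices come from the following construction.

**Lemma 2.3.** *Let $\mathscr V\subseteq S_d$ and $\mathscr W\subseteq S_{d+1}$ be subspaces with $S_1\mathscr V\subseteq\mathscr W$. Let $f_1,\dots,f_N\in\mathscr V$ satisfy $f_n(\boldsymbol c_{n'})=\delta_{nn'}$. Suppose that vectors $\boldsymbol p_j\in\mathbb C^K$, not necessarily distinct, and functionals $\psi_j\in\mathscr V^*$ and $\chi_j\in\mathscr W^*$ satisfy:*

1. *$\chi_j(xf)=x(\boldsymbol p_j)\psi_j(f)$ for all $x\in S_1$ and $f\in\mathscr V$;*
2. *the $\chi_j$ span $\mathscr W^*$.*

*Then $\mathcal D(C)=\sum_j\boldsymbol u_j\boldsymbol v_j^\top\otimes\boldsymbol p_j$, where $\boldsymbol u_j=(\psi_j(f_n))_n$ and $\boldsymbol v_j\in\mathbb C^N$.*

*Proof.* By (2) there are vectors $\boldsymbol v_j$ with $g(\boldsymbol c_{n'})=\sum_j\boldsymbol v_j(n')\chi_j(g)$ for all $g\in\mathscr W$ and all $n'$. Taking $g=xf_n$ gives

$$\delta_{nn'}\,x(\boldsymbol c_n)=\sum_j\boldsymbol u_j(n)\boldsymbol v_j(n')\,x(\boldsymbol p_j).$$

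This holds for every linear form $x$, which is the claim. ∎

Condition (1) holds in particular when $\psi_j$ and $\chi_j$ are both evaluation at $\boldsymbol p_j$.

**2.3. Generic non-uniqueness.** We now apply the lemma to a group of shared poles.

**Theorem 2.4.** *Let $K\ge2$ and $d\ge1$. Fix a sparsity pattern for $\Xi$ that has a set $\mathcal J$ of $h(d)$ shared poles such that:*

1. *the sets $\mathcal I_n$, $n\in\mathcal J$, have distinct representatives;*
2. *their union contains at least $h(d+1)$ sources.*

*Then for generic $(M,\Xi)$ with this pattern, (1.2) is not rank-profile unique. There is a different decomposition with the same $M$, with $\hat L_r\le L_r$ for all $r$, and with*

$$\sum_r\hat L_r\le\sum_rL_r-\sum_{n\in\mathcal J}\#\mathcal I_n+h(d+1).$$

*Proof.* Choose a set $\mathcal R$ of $h(d+1)$ sources in the union. Generically the following hold.

- Evaluations at the $\boldsymbol m_r$, $r\in\mathcal R$, form a basis of $S_{d+1}^*$.
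- Evaluations at the $\boldsymbol c_n$, $n\in\mathcal J$, form a basis of $S_d^*$. Indeed, by (1) we can specialize $\Xi$ so that these $\boldsymbol c_n$ are distinct columns of $M$. The relevant determinant is therefore a nonzero polynomial.
- No $\boldsymbol c_n$ with $n\in\mathcal J$ is proportional to a column of $M$, since these poles are shared.

Lemma 2.3 with $\mathscr V=S_d$ and $\mathscr W=S_{d+1}$ gives

$$\mathcal D(C(:,\mathcal J))=\sum_{r\in\mathcal R}\boldsymbol u_r\boldsymbol v_r^\top\otimes\boldsymbol m_r,\qquad \boldsymbol u_r=(f_n(\boldsymbol m_r))_{n\in\mathcal J}.$$

Form $\hat H_r$ from the diagonal matrix $H_r$ by replacing its $\mathcal J\times\mathcal J$ block with $\boldsymbol u_r\boldsymbol v_r^\top$ if $r\in\mathcal R$, and with zero otherwise. This decomposes $\mathcal T$. The rank bounds follow because the old block is nonzero for every $r\in\mathcal R$.

It remains to show that some $\hat H_r$ is not diagonal. The $f_n$ form a basis of $S_d$, so $f(\boldsymbol m_r)=\sum_n\boldsymbol u_r(n)f(\boldsymbol c_n)$ for all $f\in S_d$. Suppose $\boldsymbol u_r$ vanished outside one position $n$. Then $f=x^d$ with $x(\boldsymbol c_n)=0\ne x(\boldsymbol m_r)$ would violate this identity. So each $\boldsymbol u_r$ has at least two nonzero entries. Some $\boldsymbol v_r$ is nonzero, and the corresponding $\hat H_r$ is not diagonal. ∎

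**Example 2.5.** Let $2\le m\le K/2$. Divide the sources into groups of $m$. Let each group share one pole, and give each source $q\ge2$ private poles. If $d+1\ge(K-1)/(m-1)$, then $mh(d)\ge h(d+1)$ by (1.3). Theorem 2.4 therefore applies once there are $h(d)$ groups. For $m=2$ and $d=K-2$ this means

$$R\ge\binom{2K-2}{K-1}.$$

The smallest case is a $50\times50\times4$ tensor with twenty terms of rank three. For larger $d$, the total rank of the competitor is strictly smaller.

Generic instances of this pattern satisfy every hypothesis of [9, Theorem 2.18] with $p=K$. Richness follows from the two private poles [9, Remark 3.5]. For non-degeneracy, note that a minimal dependent set of columns of $\Xi$ is of one of two types. It consists of two private poles of one source, or of a shared pole and one private pole from each of its sources. In both cases $j+1$ columns occupy exactly $j$ rows. Moreover, a generic $M$ preserves the independence of any set of at most $K$ columns of $\Xi$.

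*Remark 2.6.* A Jacobian test does not detect this failure. Suppose $\sum_r(\dot H_r\otimes\boldsymbol m_r+H_r\otimes\dot{\boldsymbol m}_r)=0$, with $\dot H_r$ tangent at $H_r$ to the matrices of rank $L_r$. Tangency means that $\dot H_r(n,n')=0$ unless $r\in\mathcal I_n\cup\mathcal I_{n'}$. The diagonal entry at a private pole shows that $\dot{\boldsymbol m}_r$ is a multiple of $\boldsymbol m_r$, so after removing the scaling freedom $\dot M=0$. Every entry is then a relation among at most $2m\le K$ columns of $M$. Hence all $\dot H_r$ vanish.

**2.4. Uniqueness results from flattenings.** To exclude competitors outside the dictionary, we replace each vector in the third mode by a matrix.

**Lemma 2.7.** *Let $\phi$ be a linear map from $\mathbb C^K$ to a space of matrices, and let $\mathcal D(C)=\sum_r\hat H_r\otimes\hat{\boldsymbol m}_r$. Put $X_r=\hat H_r\otimes\phi(\hat{\boldsymbol m}_r)$ and $\Phi=\sum_nE_{nn}\otimes\phi(\boldsymbol c_n)$. Then*

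$$\sum_n\operatorname{rank}\phi(\boldsymbol c_n)\le\sum_r\hat L_r\operatorname{rank}\phi(\hat{\boldsymbol m}_r). \tag{2.1}$$

*In the case of equality, the following hold.*

1. *If row $n$ of $\hat H_r$ is nonzero, the column space of $\phi(\hat{\boldsymbol m}_r)$ lies in that of $\phi(\boldsymbol c_n)$. If column $n$ is nonzero, the same holds for row spaces.*
2. *If $\Phi$ is invertible, then $X_r\Phi^{-1}X_s=0$ for $r\ne s$.*

*Proof.* We have $\Phi=\sum_rX_r$, which gives (2.1). Equality forces $\operatorname{Im}\Phi=\bigoplus_r\operatorname{Im}X_r$. Since $\operatorname{Im}X_r=\operatorname{Im}\hat H_r\otimes\operatorname{Im}\phi(\hat{\boldsymbol m}_r)$, projection onto block $n$ gives the first part of (1). Transposition gives the second. For (2), compare the components of $X_s=\sum_rX_r\Phi^{-1}X_s$ in the direct sum. ∎

Our first result shows that the bound $K\ge2m$ of [9] is sufficient for Vandermonde mixing, whatever the number of sources.

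**Theorem 2.8.** *Let $\boldsymbol m_r=(1,t_r,\dots,t_r^{K-1})^\top$ with distinct $t_r$, and suppose $\#\mathcal I_n\le m\le K/2$ for all $n$. Then (1.2) is total-rank unique given $M$. If every source has more than $\Delta$ private poles, it is total-rank unique.*

*Proof.* Let $\phi(\boldsymbol p)=(p_{i+j-1})$ be the Hankel matrix of size $(m+1)\times m$. Put $\boldsymbol\nu_r=(1,t_r,\dots,t_r^m)^\top$. Then $\phi(\boldsymbol m_r)$ has rank one, with image spanned by $\boldsymbol\nu_r$. The matrix $\phi(\boldsymbol c_n)$ has rank $\#\mathcal I_n$, with image spanned by the $\boldsymbol\nu_r$ for $r\in\mathcal I_n$. This image contains no other $\boldsymbol\nu_s$, because any $m+1$ of these vectors are independent.

For a competitor with $\hat M=M$ and $\sum\hat L_r\le\sum L_r$, equality therefore holds in (2.1). By Lemma 2.7(1), row $n$ of $\hat H_r$ vanishes unless $r\in\mathcal I_n$. Thus

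$$\sum_{r\in\mathcal I_n}\hat H_r(n,n')\,\boldsymbol m_r=\delta_{nn'}\boldsymbol c_n. \tag{2.2}$$

The vectors on the left are independent, so $\hat H_r=H_r$. The last assertion follows from Proposition A.2. ∎

For generic $M$, Theorem 2.4 shows that the number of sources must be limited.

**Theorem 2.9.** *Let $K\ge4$ and $R\le\binom{K+1}2-2$, and let $M$ be generic. For every $\Xi$ with $\#\mathcal I_n\le2$ for all $n$, the decomposition (1.2) is total-rank unique given $M$. It is total-rank unique if, in addition, one of the following holds:*

1. *every source has more than $\Delta$ private poles;*
2. *$R\le K(K+1)/3$ and, for some integer $\sigma\ge1$, every source has at most $\sigma$ shared poles and at least $2\sigma$ private poles.*

*Proof.* For a quadratic form $Q$, let $\gamma$ be the linear map of Lemma A.3. We first consider a competitor with $\hat M=M$ and $\sum\hat L_r\le\sum L_r$.

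Let $\mathscr Q$ be the space of quadratic forms vanishing at all the $\boldsymbol m_r$. For a pair $e=\{i,j\}$, put $\lambda_e(Q)=Q(\boldsymbol m_i+\boldsymbol m_j)$. By Lemma A.4, the $\lambda_e$ are nonzero and pairwise non-proportional linear forms on $\mathscr Q$. Take any $Q\in\mathscr Q$ at which none of them vanishes. If $\mathcal I_n=e$, then $Q(\boldsymbol c_n)=\xi_{in}\xi_{jn}\lambda_e(Q)\ne0$. Hence

$$\operatorname{rank}\gamma(\boldsymbol m_r)=2^{K-1},\qquad\operatorname{rank}\gamma(\boldsymbol c_n)=2^{K-1}\#\mathcal I_n, \tag{2.3}$$

and equality holds in (2.1) for $\phi=\gamma$.

Let $n$ be a private pole of source $s$, and suppose row or column $n$ of $\hat H_r$ is nonzero. Since $\gamma(\boldsymbol m_s)^2=0$, Lemma 2.7(1) gives $\gamma(\boldsymbol m_s)\gamma(\boldsymbol m_r)=0$ or $\gamma(\boldsymbol m_r)\gamma(\boldsymbol m_s)=0$. By Lemma A.3(2), $r=s$. As in (2.2), row and column $n$ of each $\hat H_r$ then agree with those of $H_r$. Deleting them lowers both total ranks by one. We may therefore assume that all poles are shared.

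Now $\Phi$ is invertible, and $\Phi^{-1}$ has diagonal blocks $\gamma(\boldsymbol c_n)/Q(\boldsymbol c_n)$. Lemmas 2.7(2) and A.3(3) give, for $r\ne s$,

$$\sum_n\hat H_rE_{nn}\hat H_s\otimes\frac{\boldsymbol m_r\wedge\boldsymbol c_n\wedge\boldsymbol m_s}{Q(\boldsymbol c_n)}=0.$$

This holds for generic $Q\in\mathscr Q$. The functions $1/\lambda_e$ have poles along different hyperplanes, so they are linearly independent. The terms with $\mathcal I_n=e$ must therefore sum to zero for each $e=\{i,j\}$ separately. With

$$P=\sum_{\mathcal I_n=e}E_{nn}/\xi_{in},\qquad P'=\sum_{\mathcal I_n=e}E_{nn}/\xi_{jn},$$

this reads

$$\hat H_rP'\hat H_s\otimes(\boldsymbol m_r\wedge\boldsymbol m_i\wedge\boldsymbol m_s)+\hat H_rP\hat H_s\otimes(\boldsymbol m_r\wedge\boldsymbol m_j\wedge\boldsymbol m_s)=0.$$

Fix $r\notin e$ and let $s\notin\{r,j\}$. Any set of at most four columns of $M$ is independent. So the second wedge product is nonzero, and the first is either zero or independent of it. Thus $\hat H_rP\hat H_s=0$.

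Choose a linear form with $x(\boldsymbol m_r)=x(\boldsymbol m_j)=0$ and $x(\boldsymbol m_i)=1$. Then

$$0=\hat H_rP\sum_sx(\boldsymbol m_s)\hat H_s=\hat H_rP\operatorname{diag}(x(\boldsymbol c_n))=\hat H_r\sum_{\mathcal I_n=e}E_{nn}.$$

So column $n$ of $\hat H_r$ vanishes unless $r\in\mathcal I_n$. The transposed form of (2.2) gives $\hat H_r=H_r$. This proves the first assertion, and case (1) follows from Proposition A.2.

In case (2), consider any competitor with $\sum\hat L_r\le\sum L_r$. It suffices to show that each $\boldsymbol m_r$ is proportional to some $\hat{\boldsymbol m}_s$. Let $Y\subseteq\operatorname{Sym}^2\mathbb C^K$ be the span of the $\hat{\boldsymbol m}_s^2$, so that $\dim Y\le R$. Let $Q$ be generic among the quadratic forms vanishing at all the $\hat{\boldsymbol m}_s$. Then $Q(\boldsymbol c_n)=0$ exactly when $\boldsymbol c_n^2\in Y$. Let $z$ be the number of such poles, and let $N_1$ be the number of private poles. By (2.1),

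$$2N-z\le\sum\hat L_r\le\sum L_r=2N-N_1. \tag{2.4}$$

Let $b$ count the sources with $\boldsymbol m_r^2\notin Y$, and let $\tau$ count the shared poles with $\boldsymbol c_n^2\in Y$. Then $N_1\le z\le N_1-2\sigma b+\tau$, so $\tau\ge2\sigma b$.

Each of these $\tau$ poles has a source in common with at most $2\sigma-2$ of the others. Hence we can select $k\ge\tau/(2\sigma-1)$ of them on disjoint pairs of sources. Since $R+k\le3R/2\le\binom{K+1}2$, Lemma A.4 shows that their $\boldsymbol c_n^2$, together with the $R-b$ squares $\boldsymbol m_r^2$ in $Y$, are independent. Thus $k\le b$, and

$$2\sigma b\le\tau\le(2\sigma-1)b.$$

It follows that $b=\tau=0$, and equality holds throughout (2.4).

Finally, let $n$ be a private pole of source $r$. Some $\hat H_s$ has a nonzero row $n$. Lemma 2.7(1) gives $\gamma(\boldsymbol m_r)\gamma(\hat{\boldsymbol m}_s)=0$, so $\hat{\boldsymbol m}_s$ is proportional to $\boldsymbol m_r$. ∎

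## 3. The rank profiles of a generic tensor of rank $N$

We now ask how small the ranks can be made. Fix $M\in\mathbb C^{K\times R}$ of rank $K\ge2$ with nonzero columns. For generic $C$, every solution of $C=M\Xi$ has at least $K$ nonzero entries per column. Sparse factorization thus gives total rank at least $KN$.

**3.1. Attainable profiles.** We compare the profiles that occur with a set defined by the geometry of the columns of $M$.

**Definition 3.1.** *A vector $\boldsymbol L\in\mathbb Z_{\ge0}^R$ is* attainable for $N$ *if, for generic $C\in\mathbb C^{K\times N}$, we have $\mathcal D(C)=\sum_rH_r\otimes\boldsymbol m_r$ with $\operatorname{rank}H_r\le L_r$. Let $\mathscr P(M)$ be the closure of the set of all such $\boldsymbol L/N$.*

*Let $\mathscr N(M)$ be the set of $\boldsymbol\ell\in\mathbb R^R_{\ge0}$ such that*

$$\sum_{r=1}^R\ell_r\Big(1-\frac{\operatorname{mult}_{\boldsymbol m_r}F}{\deg F}\Big)\ge1\quad\text{for every nonconstant form }F. \tag{3.1}$$

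By taking direct sums, attainable vectors for $N$ and $N'$ add up to an attainable vector for $N+N'$. Hence $\mathscr P(M)$ is convex. It is also nonempty and closed under increasing coordinates.

**Theorem 3.2.** *For every $K$, $\mathscr N(M)\subseteq\mathscr P(M)$. For $K=3$, $\mathscr P(M)=\mathscr N(M)$.*

The main step is to show that every linear inequality valid on $\mathscr P(M)$ forces the existence of highly singular hypersurfaces.

**Lemma 3.3.** *Let $\boldsymbol w\in\mathbb R^R_{\ge0}$ satisfy $\inf_{\boldsymbol\ell\in\mathscr P(M)}\boldsymbol w^\top\boldsymbol\ell=1$. For every $\eta>0$ there is a nonconstant form $F$ with*

$$\operatorname{mult}_{\boldsymbol m_r}F\ge(1-w_r-\eta)\deg F\quad\text{for all }r.$$

*Proof.* For $\boldsymbol\mu\in\mathbb Z^R_{\ge0}$, let $S_d(\boldsymbol\mu)$ consist of the forms in $S_d$ that vanish to order at least $\mu_r$ at each $\boldsymbol m_r$. Draw $\theta$ uniformly from $[0,1]$, and define $\boldsymbol\varepsilon\in\{0,1\}^R$ by $\varepsilon_r=1$ exactly when $\theta>w_r$. We claim that, for all $d$ and $\boldsymbol\mu$,

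$$\dim S_d(\boldsymbol\mu)\le\mathbb E\dim S_{d+1}(\boldsymbol\mu+\boldsymbol\varepsilon). \tag{3.2}$$

Order the sources so that $w_1\le\dots\le w_R$, and let $R'$ be the number of weights below $1$. Put

$$\mathscr W_r=S_{d+1}(\boldsymbol\mu+\boldsymbol e_1+\dots+\boldsymbol e_r),\qquad0\le r\le R'.$$

Set $L_r=\dim\mathscr W_{r-1}-\dim\mathscr W_r$ for $1\le r\le R'$, and $L_r=0$ for $r>R'$. Set $N'=\dim\mathscr W_{R'}$ and $N=\dim S_d(\boldsymbol\mu)$. We may assume $N>0$. The ones in $\boldsymbol\varepsilon$ form an initial segment, so

$$\dim S_{d+1}(\boldsymbol\mu+\boldsymbol\varepsilon)=N'+\sum_r(1-\varepsilon_r)L_r.$$

The right side of (3.2) is therefore $N'+\boldsymbol w^\top\boldsymbol L$.

We apply Lemma 2.3 with $\mathscr V=S_d(\boldsymbol\mu)$ and $\mathscr W=\mathscr W_0$. Inside $\mathscr W_{r-1}$, the space $\mathscr W_r$ is cut out by the partial derivatives of order $\mu_r$ at $\boldsymbol m_r$. Select $L_r$ of these derivatives that suffice. By the Leibniz rule, each such derivative $\partial$ satisfies

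$$\partial(xf)(\boldsymbol m_r)=x(\boldsymbol m_r)\,\partial f(\boldsymbol m_r)\qquad(x\in S_1,\ f\in\mathscr V).$$

Add the evaluations at the columns of a generic $C'\in\mathbb C^{K\times N'}$. Together these functionals have no common kernel in $\mathscr W_0$, so they span $\mathscr W_0^*$. The forms $f_n$ exist for generic $C\in\mathbb C^{K\times N}$. We obtain

$$\mathcal D(C)=\sum_rG_r\otimes\boldsymbol m_r+[\![U,V,C']\!],\qquad\operatorname{rank}G_r\le L_r. \tag{3.3}$$

Let $\boldsymbol L'$ be attainable for some $k$. Take the direct sum of $k$ identities (3.3), with all columns jointly generic. The remainder is the image of $\mathcal D(C'')$, for a generic $C''\in\mathbb C^{K\times kN'}$, under linear maps in the first two modes. It therefore has a decomposition with mixing matrix $M$ and ranks at most $N'\boldsymbol L'$. So $k\boldsymbol L+N'\boldsymbol L'$ is attainable for $kN$, and

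$$N\le\boldsymbol w^\top\boldsymbol L+N'\,\boldsymbol w^\top\boldsymbol L'/k.$$

We can choose $\boldsymbol L'$ and $k$ with $\boldsymbol w^\top\boldsymbol L'/k$ arbitrarily close to $1$. This proves (3.2).

Let $\boldsymbol\mu^{(d)}$ be the sum of $d$ independent copies of $\boldsymbol\varepsilon$. Iterating (3.2) from $\dim S_0(\boldsymbol 0)=1$ gives

$$\mathbb E\dim S_d(\boldsymbol\mu^{(d)})\ge1.$$

Since $\mathbb E\varepsilon_r\ge1-w_r$, Hoeffding's inequality shows that $\mu_r^{(d)}<(1-w_r-\eta)d$ for some $r$ with probability at most $Re^{-2\eta^2d}$. These outcomes contribute at most $h(d)Re^{-2\eta^2d}$ to the expectation. As $h$ is a polynomial, this is less than $1$ for large $d$. So $S_d(\boldsymbol\mu^{(d)})\ne0$ for some other outcome. ∎

*Proof of Theorem 3.2.* Suppose $\boldsymbol\ell\in\mathscr N(M)\setminus\mathscr P(M)$. By separation there is $\boldsymbol w$ with $\boldsymbol w^\top\boldsymbol\ell<\inf_{\boldsymbol\ell'\in\mathscr P(M)}\boldsymbol w^\top\boldsymbol\ell'$. Since $\mathscr P(M)$ is closed under increasing coordinates, $\boldsymbol w\ge0$. The infimum is then positive, and we scale it to $1$. Inserting the form from Lemma 3.3 into (3.1) gives $1\le\boldsymbol w^\top\boldsymbol\ell+\eta\sum_r\ell_r$. For small $\eta$ this is a contradiction.

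Now let $K=3$, let $\boldsymbol L$ be attainable for $N$, and let $F$ have degree $a\ge1$. A generic $C$ has no column on $F=0$. With $\phi$ from Lemma A.5, inequality (2.1) gives

$$aN\le\sum_rL_r(a-\operatorname{mult}_{\boldsymbol m_r}F).$$

So $\boldsymbol L/N$ lies in the closed set $\mathscr N(M)$. ∎

**3.2. The total rank per pole.** Let $\kappa(M)$ be the minimum of $\sum_r\ell_r$ on $\mathscr P(M)$. By subadditivity, the least attainable total rank for $N$ is $(\kappa(M)+o(1))N$.

Let $\alpha$ be the least degree of a nonzero form vanishing at all the $\boldsymbol m_r$. The *Waldschmidt constant* $\hat\alpha$ is the infimum of $\deg F/\min_r\operatorname{mult}_{\boldsymbol m_r}F$ over all such forms. Both exceed $1$, since $M$ has rank $K$.

**Corollary 3.4.** *For every $K$,*

$$1+\frac1{\alpha-1}\le\kappa(M)\le1+\min\Big\{\frac1{\hat\alpha-1},\frac{K-1}{\alpha-1}\Big\}.$$

*For $K=3$ we have $\kappa(M)=\hat\alpha/(\hat\alpha-1)$.*

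*Proof.* For every form $F$ of degree $\alpha$ there is a square matrix $\phi$ of linear forms with $\phi^\alpha=F\cdot I$ [1]. Off the zero set of $F$ it is invertible. On the zero set it is nilpotent with Jordan blocks of size at most $\alpha$, so its rank is at most $1-1/\alpha$ times its size. Now (2.1) gives the lower bound.

Lemma 3.3 with all $w_r=1/\kappa(M)$ gives $1/\hat\alpha\ge1-1/\kappa(M)$, which is the first upper bound. For the second, the evaluations at $h(\alpha-1)$ suitable columns of $M$ span $S_{\alpha-1}^*$. Apply Lemma 2.3 with $\mathscr V=S_{\alpha-2}$ and $N=h(\alpha-2)$, and use (1.3).

For $K=3$, Theorem 3.2 and (3.1) give $\kappa(M)(1-1/\hat\alpha)\ge1$. ∎

For generic $M$, $\alpha$ is the least $d$ with $h(d)>R$. For each fixed $K$ we thus have

$$\kappa(M)=1+\Theta\big(R^{-1/(K-1)}\big),$$

compared with $K$ for sparse factorization.

We next let the mixing matrix vary. We use Nagata's conjecture, proved in [16]; see also [18]. It states that, for $R\ge10$ very general points of $\mathbb P^2$, the multiplicities of any curve of degree $a$ at these points sum to less than $a\sqrt R$.

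**Corollary 3.5.** *Fix $R\ge10$. Let $L(N)$ be the least $L$ such that, for generic $C\in\mathbb C^{3\times N}$, the tensor $\mathcal D(C)$ is a sum of $R$ terms $H_r\otimes\boldsymbol m_r$ with $\operatorname{rank}H_r\le L$. The $\boldsymbol m_r$ may depend on $C$. Then*

$$\lim_{N\to\infty}\frac{L(N)}N=\frac1{R-\sqrt R}.$$

*Proof.* For very general $M$, Nagata's inequality shows that the vector with all entries $1/(R-\sqrt R)$ lies in $\mathscr N(M)$. By Theorem 3.2 it is approximated by vectors $\boldsymbol L/N_0$ with $\boldsymbol L$ attainable for $N_0$. Taking direct sums and deleting surplus poles gives $L(N)\le\lceil N/N_0\rceil\max_rL_r$. This proves the upper bound.

For the lower bound, fix $\mu\ge1$ and put $a=\lceil(\mu+1)\sqrt R\rceil$. Then $h(a)>R\binom{\mu+1}2$. So for any $R$ points some curve of degree $a$ has multiplicity at least $\mu$ at each. A generic $C$ has fewer than $h(a)$ columns on any curve of degree $a$. Lemma A.5 and (2.1) give

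$$a(N-h(a))\le R\,L(N)(a-\mu).$$

Let $N\to\infty$ and then $\mu\to\infty$. ∎

For four slices, we can say exactly how many sources are needed before a dictionary decomposition can be approximated with smaller total rank.

**Corollary 3.6.** *Let $M\in\mathbb C^{4\times R}$ be very general, and let $\mathcal T$ be as in (1.2) with $\#\mathcal I_n\le2$ for all $n$. If $R\le9$, then $\mathcal T$ is not a limit of tensors $\sum_r\hat H_r\otimes\boldsymbol m_r$ with $\sum\hat L_r<\sum L_r$. If $R\ge10$, it is such a limit whenever the number of shared poles is large enough.*

*Proof.* For $R\le9$, Lemma A.4 shows that each $\lambda_e$ is nonzero, so (2.3) holds for some $Q$. Rank cannot increase in a limit, so the bound (2.1) also applies to approximations.

For $R\ge10$, Lemma A.6 and Corollary 3.4 give $\kappa(M)\le21/11<2$. So for some $N_0$, a profile of total rank below $2N_0$ is attainable. Every $4\times N_0$ matrix is a limit of generic ones. Apply this to $N_0$ shared poles, and keep the rest of (1.2) unchanged. ∎

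## 4. Implications for the blind source separation problem

Consider sources $s_r(t)=\sum_n\xi_{rn}z_n^t$ with distinct poles $z_n$, observed through the mixtures $y_k=\sum_rm_{kr}s_r$ for $0\le t<T$. Assume $T\ge2N$, and arrange each $y_k$ in a Hankel matrix with at least $N$ rows and $N+1$ columns. The resulting tensor has the form (1.2), where $A$ and $B$ are Vandermonde and $H_r$ is the Hankel matrix of $s_r$ [7, 9].

If this decomposition is rank-profile unique, every exact fit of (1.1) with the correct ranks returns the sources. Theorem 2.9, Example 2.5, and Theorem 2.8 give, respectively, the three parts of the following statement.

**Corollary 4.1.** *Let $K\ge4$. Suppose the $R$ sources form pairs, each pair shares one pole, and each source has $q\ge2$ private poles.*

1. *If $R\le K(K+1)/3$ and $M$ is generic, every exact fit returns the sources.*
2. *If $R\ge\binom{2K-2}{K-1}$ and $(M,\Xi)$ is generic, some exact fit has the correct mixing matrix but incorrect terms, however large $q$ and $T$ are.*
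3. *If $M$ is Vandermonde with distinct generators and $q>R/2$, every exact fit returns the sources, for every $R$.*

In this respect a uniform linear array is better than a generic array.

*Remark 4.2.* Part (2) does not contradict the recovery theorem [9, Theorem 3.4], because the spurious terms are not all Hankel. Indeed, suppose $AGB^\top$ is Hankel. Its rows lie in the row space of $B^\top$, so its generating sequence obeys the recurrence with characteristic polynomial $\prod_n(z-z_n)$. The sequence is then a combination of the $z_n^t$, and $G$ is diagonal. Imposing Hankel structure on the terms therefore removes the competitors of Theorem 2.4, whereas rank constraints alone do not.

## 5. Conclusions and future work

Restricting attention to dictionary decompositions can hide both non-uniqueness and large savings in rank. Kruskal rank does not decide when this happens, since generic and Vandermonde matrices have the same Kruskal rank and behave in opposite ways. For three slices, the attainable profiles are determined asymptotically by the singularities that curves can have at the columns of $M$.

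Two questions remain open. First, we have not proved that $\mathscr P(M)=\mathscr N(M)$ for $K\ge4$. Second, for pairwise sharing and generic $M$, we locate the first failure of total-rank uniqueness given $M$ only between $\binom{K+1}2-1$ and $\binom{2K-2}{K-1}$ sources.

## Appendix A. Supporting technical results

**A.1. Supporting results for section 2.**

**Proposition A.1.** *The tensors $[\![A,B,C]\!]$ and $\mathcal D(C)$ admit decompositions with the same mixing matrices and rank bounds. If $M$ has no proportional columns, each property in Definition 2.1 holds for one of them exactly when it holds for the other.*

*Proof.* The map $G\mapsto AGB^\top$ is injective and preserves rank. It carries decompositions of $\mathcal D(C)$ to decompositions of $[\![A,B,C]\!]$. Conversely, for left inverses $A^-$ and $B^-$, the map $H\mapsto A^-H(B^-)^\top$ carries decompositions back without increasing ranks.

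Suppose uniqueness holds for $\mathcal D(C)$, and take an admissible competitor for $[\![A,B,C]\!]$. Mapping it back shows that $\hat M=M$ after reordering and scaling. It also shows that $A^-(\hat H_r-H_r)(B^-)^\top=0$ for all left inverses. The rows of the left inverses of $A$ together span $\mathbb C^I$, and similarly for $B$. Hence $\hat H_r=H_r$. ∎

**Proposition A.2.** *Suppose $K\ge2$, $C$ has no zero column, $M$ has no proportional columns, and every source has more than $\Delta$ private poles. Then every competitor with $\sum\hat L_r\le\sum L_r$ has $\hat M=M$ up to order and scaling.*

*Proof.* Let $\ell=\sum\hat L_r\le N+\Delta$. Factoring the $\hat H_s$ gives $U,V\in\mathbb C^{N\times\ell}$ such that

$$\operatorname{diag}(x(\boldsymbol c_n))=U\Lambda(x)V^\top\qquad(x\in S_1),$$

where $\Lambda(x)$ is diagonal with entries among the $x(\hat{\boldsymbol m}_s)$. A generic $x$ shows that $U$ and $V$ have rank $N$.

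If no $\hat{\boldsymbol m}_s$ is proportional to $\boldsymbol m_r$, choose $x$ vanishing at $\boldsymbol m_r$ and at no $\hat{\boldsymbol m}_s$. By Sylvester's inequality, the right side has rank at least $2N-\ell\ge N-\Delta$. The left side has more than $\Delta$ zeros on its diagonal, a contradiction. So all $R$ columns of $M$ occur, up to scale, among the $R$ columns of $\hat M$. ∎

**Lemma A.3.** *Let $Q(\boldsymbol p)=\langle\boldsymbol p,\boldsymbol p\rangle$ for a symmetric bilinear form on $\mathbb C^K$, possibly degenerate. On the exterior algebra $\bigwedge\mathbb C^K$, let $\gamma(\boldsymbol p)$ be the sum of exterior multiplication by $\boldsymbol p$ and contraction with $\langle\boldsymbol p,\cdot\rangle$. Then $\gamma(\boldsymbol p)^2=Q(\boldsymbol p)I$, and:*

1. *for $\boldsymbol p\ne0$, the rank of $\gamma(\boldsymbol p)$ is $2^K$ if $Q(\boldsymbol p)\ne0$ and $2^{K-1}$ otherwise;*
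2. *$\gamma(\boldsymbol p)\gamma(\boldsymbol p')=0$ implies $\boldsymbol p\wedge\boldsymbol p'=0$;*
3. *the degree-three part of $\gamma(\boldsymbol p)\gamma(\boldsymbol p')\gamma(\boldsymbol p'')1$ is $\boldsymbol p\wedge\boldsymbol p'\wedge\boldsymbol p''$.*

*Proof.* The first identity is the standard Clifford relation. Let $\iota$ be contraction with a linear form that equals $1$ at $\boldsymbol p$. Then $\gamma(\boldsymbol p)\iota+\iota\gamma(\boldsymbol p)=I$. If $Q(\boldsymbol p)=0$, the kernel and image of $\gamma(\boldsymbol p)$ therefore coincide, which gives (1). For (2) and (3), apply the product to $1$ and take the part of highest degree. ∎

**Lemma A.4.** *Let $K\ge4$ and let $M$ be generic. Let $\mathscr E$ be a set of pairs of sources with $R+\#\mathscr E\le\binom{K+1}2$. Suppose that $\#\mathscr E\le2$ or that the pairs are disjoint. Then the $R$ squares $\boldsymbol m_r^2$ and the products $\boldsymbol m_i\boldsymbol m_j$, $\{i,j\}\in\mathscr E$, are independent in $\operatorname{Sym}^2\mathbb C^K$.*

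*Proof.* First consider only the sources occurring in $\mathscr E$. If $\#\mathscr E\le2$, their columns are independent, and the claim is clear. For disjoint pairs, it follows from the theorem of Hartshorne and Hirschowitz [10]: for $K\ge4$, a generic union of $k$ lines in $\mathbb P^{K-1}$ imposes $\min\{3k,\binom{K+1}2\}$ conditions on quadrics. Squares span $\operatorname{Sym}^2\mathbb C^K$, so the remaining generic squares can be added one at a time without losing independence. ∎

**A.2. Supporting results for section 3.** The next lemma is a known construction [2, 12]. We include the argument for completeness.

**Lemma A.5.** *For every nonzero form $F$ of degree $a\ge1$ on $\mathbb C^3$ there is a matrix $\phi$ of linear forms such that, for all $\boldsymbol p\ne0$,*

$$\operatorname{rank}\phi(\boldsymbol p)\le a-\operatorname{mult}_{\boldsymbol p}F,$$

*with equality when $F(\boldsymbol p)\ne0$.*

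*Proof.* By taking direct sums we may assume that $F$ is irreducible. Let $\Gamma$ be the normalization of the curve, of genus $g$. Choose a line bundle $\Theta$ on $\Gamma$ of degree $g-1$ with no sections. Then $h^1(\Theta)=0$, and $h^0(\Theta(D))=\deg D$ for every effective divisor $D$.

In particular, $h^0(\Theta(1))=a$ and $h^0(\Theta(2))=2a$. So the kernel $\mathscr K$ of the multiplication map $S_1\otimes H^0(\Theta(1))\to H^0(\Theta(2))$ has dimension at least $a$. Define

$$\phi(\boldsymbol p):\mathscr K\to H^0(\Theta(1)),\qquad\sum_kx_k\otimes s_k\mapsto\sum_kx_k(\boldsymbol p)s_k.$$

Choose coordinates with $\boldsymbol p=(1,0,0)$, so that this map returns $s_1$. Let $D$ be the divisor of common zeros of $x_2$ and $x_3$ on $\Gamma$. Its degree is $\mu=\operatorname{mult}_{\boldsymbol p}F$.

From $x_1s_1=-x_2s_2-x_3s_3$ we see that $s_1$ vanishes on $D$. The bundle $\mathcal O(1)(-D)$ has a nonzero section and degree $a-\mu$. Hence the rank of $\phi(\boldsymbol p)$ is at most $h^0(\Theta(1)(-D))=a-\mu$.

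If $\mu=0$ and $s_1=0$, then $s_2/x_3=-s_3/x_2$ is a regular section of $\Theta$, and so it vanishes. In that case $\phi(\boldsymbol p)$ is injective and has rank $a$. ∎

**Lemma A.6.** *For $R\ge10$ very general points of $\mathbb P^3$, we have $\hat\alpha\ge21/10$.*

*Proof.* It suffices to take $R=10$. Suppose some surface of degree $a$ has multiplicity at least $\mu$ at all ten points, with $a<2.1\mu$. Choose such a surface with $a$ minimal.

Any nine of the points lie on a smooth quadric, on which they are very general, and this quadric misses the tenth point. Its blow-up at the nine points is the blow-up of $\mathbb P^2$ at ten very general points. If our surface does not contain the quadric, their intersection yields a plane curve of degree $2a-\mu$. This curve has multiplicity at least $a-\mu$ at two of the ten points of the plane, and at least $\mu$ at the other eight. Nagata's inequality gives

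$$2a+6\mu<\sqrt{10}\,(2a-\mu),$$

so $a>2.11\mu$, which is false.

The surface therefore contains all ten quadrics. In particular $a\ge20$ and $\mu\ge10$. Removing the quadrics leaves a surface of degree $a-20$ with multiplicities at least $\mu-9$. Since $a-20<2.1(\mu-9)$, this contradicts minimality. ∎
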